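# How Often Can a Random-Walk Sampler Regenerate?

Claude

*Autonomous unpublished manuscript*

Regeneration times cut a Markov chain into independent tours, and a Markov chain Monte Carlo (MCMC) sampler may be retuned at each of them. Known splittings of random-walk samplers give few regenerations in high dimensions. We ask for the best rate when the target, the proposal and the splitting may all be chosen freely. For targets with a density on $\mathbb R^m$, and reversible steps whose proposed increments do not depend on the state, the answer is exactly $2^{-m}$. Only uniform targets on centrally symmetric convex bodies attain it, and adapting among such steps cannot improve on it. Splitting $n$ steps at once gives a rate of at most $(2^n-1)2^{-m}$, and the factor $2^n$ is correct to exponential order when $n\to\infty$ with $n=o(m)$. Thus at least $m$ steps are needed to regenerate with probability one half. For the uniform target on a cube, we construct a sequence of $O(m\log\log m)$ Metropolis steps that regenerates with probability tending to one.

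KEY WORDS: Adaptive MCMC; Brunn–Minkowski inequality; Hybrid sampler; Minorization; Prékopa–Leindler inequality; Random-walk Metropolis.

## 1. INTRODUCTION

Regenerative simulation replaces the dependent output of an MCMC run by independent tours. Let $P$ be a transition kernel with stationary distribution $\pi$. The splitting method of Nummelin (1984), applied to MCMC by Mykland, Tierney, and Yu (1995), starts from a function $s\ge 0$ and a probability measure $\nu$ such that

$$P(x,\cdot)\ge s(x)\,\nu(\cdot). \tag{1}$$

The chain then regenerates at rate $r=\mathbb E_\pi[s]$. Gilks, Roberts, and Sahu (1998) showed that, under moment conditions, the kernel can be changed at every regeneration without loss of consistency. In their method, $r$ is the rate at which the sampler is allowed to learn.

They also found a difficulty. For a standard normal target in $m$ dimensions, an optimally scaled normal random-walk proposal, and one family of splittings, $r$ decays at least exponentially in $m$. They suggested that other splittings, other regenerative schemes, or splittings of the $n$-step kernel might do better. Qin and Hobert (2021) later showed that single-step drift and minorization arguments cannot give good convergence bounds for a Gaussian autoregression or a Langevin sampler in high dimensions. Brockwell and Kadane (2005) took a different route, adding an artificial atom to the state space.

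These negative results concern particular targets and proposals. They leave room for a well-designed random walk, perhaps on a very irregular target, to regenerate often. Here we ask how large $r$ can be when all three ingredients are free. The closest result of this universal kind that we know is due to Fill and Janson (2026). They proved that linear functionals of a stationary random-walk Metropolis–Hastings chain have positive lag-one autocorrelation, assuming only densities and finite second moments.

We find that the largest rate for a reversible random-walk step is $2^{-m}$. The reason is easily seen when $\pi$ is uniform on a convex body $K$. To forget its starting point, the sampler must be able to propose every increment in $K-K$, and that set has at least $2^m$ times the volume of $K$. We show that no target density escapes this constraint. We then determine how quickly it relaxes when several steps are split together.

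Section 2 gives the upper bound and its consequences for adaptation. Section 3 treats the sharpness of the bound for several steps. Section 4 contains examples, Section 5 discusses what remains open, and the Appendix contains the proofs of the theorems.

## 2. REGENERATION: A UNIVERSAL BOUND

### 2.1 Steps, Schedules and Atoms

Throughout, $\pi$ has a Lebesgue density on $\mathbb R^m$, also written $\pi$. No smoothness or moment condition is imposed. We write $|A|$ for the volume of a set and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$.

A *random-walk step* is a $\pi$-reversible kernel $P$ such that, for some probability measure $q$,

$$P(x,A)\le q(A-x)\qquad\text{whenever } x\notin A.$$

Thus the step proposes $x+Z$ with $Z\sim q$, and uses any reversible acceptance rule. The increment law $q$ may be asymmetric or singular, so updates of blocks of coordinates are included. A *Metropolis step* has symmetric $q$ and accepts with probability $\min\{1,\pi(x+Z)/\pi(x)\}$.

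A *schedule of length $n$* is a product of $n$ random-walk steps, or a finite mixture of such products with constant weights. This covers $n$-step kernels and hybrid samplers with random or systematic scan.

An *atom* is a pair $(s,\nu)$ that satisfies (1) for $\pi$-almost every $x$ and has rate $r=\mathbb E_\pi[s]>0$. Integrating (1) gives $r\nu\le\pi$, so $\nu$ also has a density.

### 2.2 The Best Regeneration Rate

**Theorem 1.** Every atom of a schedule of length $n$ satisfies

$$r\le \|s\|_\pi\,\|\nu/\pi\|_\pi\le (2^n-1)\,2^{-m}. \tag{2}$$

In particular, $r\le 2^{-m}$ for a single step. A target admits a step and an atom with $r=2^{-m}$ if and only if it is uniform on a centrally symmetric convex body.

For a single step, (2) shows that any small set $C$ with minorization constant $\varepsilon$ has $\varepsilon\sqrt{\pi(C)}\le 2^{-m}$. The conflict between large $\varepsilon$ and large $\pi(C)$, which underlies the examples of Qin and Hobert (2021), is therefore present for every random-walk step.

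### 2.3 Adaptation and Other Regenerative Schemes

In the adaptive process of Gilks et al. (1998), a kernel $P_i$ and an atom $(s_i,\nu_i)$ are chosen using the history $\mathcal F_{i-1}$ before tour $i$. The tour starts from $\nu_i$ and follows the split chain until it regenerates. Let $N_i$ be its length.

A bound on $r$ controls only the mean of $N_i$, and a large mean could be due to rare long tours. The middle term of (2) gives more.

**Theorem 2.**

a. Suppose that every $P_i$ is an irreducible random-walk step. Then, for any adaptation rule,

$$\Pr[N_i\le t\mid\mathcal F_{i-1}]\le t\,2^{-m},\qquad \mathbb E[N_i\mid\mathcal F_{i-1}]\ge 2^m,$$

and $\liminf_{j\to\infty} (N_1+\cdots+N_j)/j\ge 2^m$ almost surely.

b. Consider a chain whose kernel is an irreducible random-walk step, started from a law absolutely continuous with respect to $\pi$. Suppose that random times $T_1<T_2<\cdots$, however constructed, make the tours $(X_{T_i},\dots,X_{T_{i+1}-1})$ independent and identically distributed. Then the mean tour length is at least $2^m$.

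Part b rests on the known principle that independent tours force a one-step minorization (see Nummelin 1984; Glynn 2011).

## 3. SPLITTING SEVERAL STEPS

A whole schedule may be treated as one iteration, with its intermediate states discarded, and adaptation then proceeds as before. Theorem 1 leaves room for the rate to double with each added step. We now examine how much of this gain can be realized.

### 3.1 Iterating One Kernel

Let $r^*(m,n)$ be the supremum of $r$ over all target densities on $\mathbb R^m$, all Metropolis steps $P$, and all atoms of $P^n$. Iterating an extremal step from Theorem 1 gives only about $n2^{-m}$. Nevertheless, the exponential factor in (2) is needed.

**Theorem 3.**

a. There is an absolute constant $c>0$ such that $r^*(m,n)\ge c\,n^{-8}\,2^{n-m}$ whenever $m\ge 13n^3$.

b. If $n\to\infty$ and $n/m\to0$, then $\log_2 r^*(m,n)=n-m+o(n)$.

The construction uses a uniform target on a ball, with normal proposals so large that nearly all are rejected near the boundary. Any $k$ accepted proposals out of $2k$ can then contribute to the same regeneration, which gains a factor $\binom{2k}{k}$.

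### 3.2 Hybrid Samplers

By (2), a rate of $1/2$ requires $n\ge m$. For comparison, take the uniform target on the unit cube, and update a random coordinate with an increment uniform on $[-1,1]$. Each update refreshes its coordinate with probability $1/2$, so

$$P^n(x,\cdot)\ge\{1-me^{-n/(2m)}\}\,\pi(\cdot).$$

This sampler needs order $m\log m$ steps, because every coordinate must accept a move. A systematic scan with the same proposal has the same defect. (Diaconis and Ram 2000 gave the corresponding comparison on the discrete cube.) A different schedule removes nearly all of the logarithm.

**Theorem 4.** Let $\pi$ be uniform on $[0,1)^m$. As $m\to\infty$, there is a product of $O(m\log\log m)$ Metropolis steps having an atom with $r=1-O(1/\log m)$.

The schedule has three phases. The first moves groups of coordinates by small increments with a polynomial density. If every coordinate moves, the resulting density is a polynomial of low degree. The second phase acts on one coordinate at a time, and its input and output have the same low-order mixed moments as independent uniform variables. The third phase is the first in reverse. A regeneration occurs when every coordinate moves in both outer phases.

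## 4. EXAMPLES

### 4.1 Symmetric Log-Concave Targets

Every even log-concave density comes within a polynomial factor of the one-step bound. This includes the normal target of Gilks et al. (1998).

For log-concave $\pi$ and $X\sim\pi$, we have $\operatorname{var}\{\log\pi(X)\}\le m$ (Fradelizi, Madiman, and Wang 2016). By Chebyshev's inequality, $\log\pi(X)$ lies in an interval of length $4\sqrt m$ with probability at least $3/4$. Hence some $t$ has $\Pr[t\le\pi(X)\le et]\ge 3/(20\sqrt m)$. The symmetric convex set $K=\{\pi\ge t\}$ then has $t|K|\ge 1/(19\sqrt m)$.

The Metropolis step with $q$ uniform on $2K$ satisfies $\pi(x)P(x,dy)\ge t\,dy/|2K|$ on $K\times K$. It therefore has an atom with

$$r\ge \frac{2^{-m}}{19\sqrt m}.$$

### 4.2 Componentwise Updating

Partition the coordinates into blocks, and update each block once by a random-walk step. The proof of Theorem 1 allows $2^n-1$ to be replaced by the absolutely continuous mass of the measure $\Lambda$ in (A.1). Only the term involving every block can contribute to that mass. So an entire sweep has $r\le 2^{-m}$, the same bound as a single joint update.

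### 4.3 Langevin Proposals

Let $\pi=e^{-U}$, with $U$ twice continuously differentiable and $\nabla^2U\preceq\beta I_m$. Consider Metropolis–Hastings with proposal $q(x,\cdot)=\mathrm N_m(x-h\nabla U(x),2hI_m)$, where $h\beta<1$.

Put $F(x)=x-h\nabla U(x)/2$, and let $\phi$ be the $\mathrm N_m(0,2hI_m)$ density. For any atom, $u=s\sqrt\pi$ and $v=\nu/\sqrt\pi$ satisfy, almost everywhere,

$$u(x)v(y)\le\sqrt{q(x,y)q(y,x)}\le\phi\{F(y)-F(x)\}.$$

The second inequality is convexity of the squared norm. As the gradient of a strongly convex function, $F$ is a diffeomorphism, and its Jacobian is at least $(1-h\beta/2)^m$. Lemma A.1, applied to $u\circ F^{-1}$ and $v\circ F^{-1}$, gives

$$r\le(2-h\beta)^{-m}.$$

### 4.4 A Nonreversible Rule

Reversibility cannot be dropped from Theorem 1. Let $m\ge2$, $\delta=1/m$ and $B=[-\delta,\delta]^m$. With probability $1/2$, propose an increment uniform on $[-1,1]^m$. Otherwise, propose an increment uniform on $[-2,2]$ in a random coordinate.

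Inside $B$, accept just the first kind of proposal. Outside $B$, accept just those of the second kind that bring a new coordinate into $[-\delta,\delta]$.

On $[-1-\delta,1+\delta]^m$, each outlying coordinate is captured with probability $1/(4m^2)$ per step. The mean return time to $B$ is therefore $O(m^2\log m)$. Also, (1) holds with $s=1_B/8$ and $\nu$ uniform on $[-1+\delta,1-\delta]^m$. The kernel preserves absolute continuity, so its stationary law has a density. By Kac's formula, $r$ is at least of order $1/(m^2\log m)$.

## 5. DISCUSSION

The scarcity of regenerations found by Gilks et al. (1998) is a property of all reversible random-walk steps. No choice of target density, increment law, splitting or adaptation rule removes it. Frequent one-step regeneration requires an ingredient outside this class, such as the independence proposals they recommended or an artificial atom.

Two gaps remain. The shortest schedule with $r\ge1/2$, over all targets, has length between $m$ and $O(m\log\log m)$, and we do not know whether $O(m)$ is possible. For powers of a single step, our bounds are $m$ and $O(m\log m)$. The constructions in Theorems 3 and 4 use special targets and are not proposed as practical samplers.

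## APPENDIX: PROOFS

We use the following classical results (see Gardner 2002).

- *Prékopa–Leindler.* If nonnegative integrable functions satisfy $h\{(x+y)/2\}\ge\sqrt{f(x)g(y)}$ for all $x,y$, then $\int h\ge(\int f\int g)^{1/2}$.
- *Brunn–Minkowski.* Nonempty Borel sets satisfy $|A+B|^{1/m}\ge|A|^{1/m}+|B|^{1/m}$. For finite positive volumes, equality implies that $A$ and $B$ agree up to null sets with homothetic convex bodies (Henstock and Macbeath 1953).

Our use of the first inequality is in the spirit of Maurey (1991).

**Lemma A.1.** If $u,v\ge0$ and $u(x)v(y)\le\lambda(y-x)$ for almost every $(x,y)$, with $\lambda$ integrable, then $\|u\|_2\|v\|_2\le2^{-m}\int\lambda$.

*Proof.* By truncation, assume that $u,v\in L^2$. Let $\eta$ be a continuous, even, compactly supported probability density. The continuous functions $u*\eta$, $v*\eta$ and $\lambda*\eta*\eta$ satisfy the hypothesis everywhere. Apply Prékopa–Leindler with

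$$f(x)=(u*\eta)(-x)^2,\qquad g(y)=(v*\eta)(y)^2,\qquad h(z)=(\lambda*\eta*\eta)(2z),$$

and let $\eta$ run through an approximate identity. ∎

### Proof of Theorem 1

Consider first one step. Let $\bar q$ be the average of $q$ and its reflection, and put $w=dq/d\bar q$, so that $w(z)+w(-z)=2$. The measure $dx\,\bar q(dy-x)$ is symmetric in $x$ and $y$.

With respect to this measure, the off-diagonal part of $\pi(dx)P(x,dy)$ has density at most $\pi(x)w(y-x)$. By reversibility the density is also at most $\pi(y)w(x-y)$. The geometric mean of these bounds is at most $\sqrt{\pi(x)\pi(y)}$. Hence, for $f\ge0$,

$$\sqrt\pi\,Pf\le(\delta_0+\bar q)*(\sqrt\pi f)\qquad\text{almost everywhere}.$$

Convolution preserves almost-everywhere inequalities. So a product $P$ of $n$ steps satisfies

$$\sqrt\pi\,Pf\le\Lambda*(\sqrt\pi f),\qquad \Lambda=(\delta_0+\bar q_1)*\cdots*(\delta_0+\bar q_n). \tag{A.1}$$

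For a mixture of products, use the corresponding mixture of these measures. In either case $\Lambda$ is symmetric, has mass $2^n$, and gives mass at least 1 to the origin. The density $\lambda$ of its absolutely continuous part therefore has $\int\lambda\le2^n-1$.

Combining (1) and (A.1),

$$\pi(x)s(x)\nu(y)\,dx\,dy\le\sqrt{\pi(x)\pi(y)}\,dx\,\Lambda(dy-x).$$

Set $u=s\sqrt\pi$ and $v=\nu/\sqrt\pi$, both zero where $\pi=0$. Comparing absolutely continuous parts gives $u(x)v(y)\le\lambda(y-x)$ almost everywhere. Lemma A.1 now gives the second inequality in (2). The first follows from $r\le\|s\|_\pi$ and $1\le\|\nu/\pi\|_\pi$.

Next suppose that $n=1$ and $r=2^{-m}$. Both of the last two inequalities are then equalities, so $s=2^{-m}$ almost surely and $\nu=\pi$. Let $q_0$ be the density of the absolutely continuous part of $q$. Let $K_t$ be the set of Lebesgue density points of $\{\pi>t\}$, and put $K=K_0$. By (1),

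$$q_0(z)\ge2^{-m}\pi(x+z)\qquad\text{for almost every }(x,z)\in K\times\mathbb R^m.$$

If $z\in K_t-K$, then $\{x\in K:\pi(x+z)>t\}$ has positive volume. Thus $q_0>2^{-m}t$ almost everywhere on $K_t-K$. Since $K_t\subseteq K$, Brunn–Minkowski gives

$$1\ge\int q_0\ge2^{-m}\int_0^\infty|K_t-K|\,dt\ge\int_0^\infty|K_t|\,dt=1.$$

Equality forces $|K_t|\in\{0,|K|\}$ for almost every $t$, so $\pi$ is uniform on $K$. It also forces $|K-K|=2^m|K|$. Up to a null set, $K$ is therefore a convex body that is a translate of $-K$.

Conversely, for such a body take $q$ uniform on $K-K$. The Metropolis step is then $P(x,\cdot)=(1-2^{-m})\delta_x+2^{-m}\pi$. ∎

### Proof of Theorem 2

For part a, put $\theta=2^{-m}$, condition on $\mathcal F_{i-1}$, and drop the index $i$. The tour length $N$ is the first renewal time of the nonadaptive split chain started from $\nu$. Since $P$ is a contraction on $L^2(\pi)$, the renewal sequence satisfies

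$$u_j=\nu P^{j-1}s\le\|\nu/\pi\|_\pi\|s\|_\pi\le\theta,\qquad j\ge1.$$

The first claim follows from $\Pr[N=j]\le u_j$.

For $0<z<1$, the renewal equation $1+\sum_{j\ge1}u_jz^j=1/(1-\mathbb E[z^N])$ gives

$$\mathbb E[z^N]\le\gamma(z)\equiv\frac{\theta z}{1-z+\theta z}.$$

As $\gamma(1)=1$ and $\gamma'(1)=2^m$, we obtain $\mathbb E[N]\ge2^m$.

Given $a<2^m$, choose $z<1$ with $\gamma(z)z^{-a}<1$. Successive conditioning and Markov's inequality give

$$\Pr[N_1+\cdots+N_j\le aj]\le\{\gamma(z)z^{-a}\}^j.$$

The Borel–Cantelli lemma proves the last claim.

For part b, we may suppose that the mean tour length is finite, say $1/r$. Let $\mu$ and $\nu$ be the laws of the last and first states of a tour. The pairs $(X_{T_i-1},X_{T_i})$, $i\ge2$, are one-dependent with common law $\mu\otimes\nu$. Transitions from $A$ to $B$ at tour boundaries therefore have long-run frequency $r\mu(A)\nu(B)$.

By the ergodic theorem, all transitions from $A$ to $B$ have frequency $\int_A\pi(dx)P(x,B)$, which must be at least as large. Hence $(r\,d\mu/d\pi,\nu)$ is an atom of rate $r$, and Theorem 1 applies. ∎

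Before proving Theorem 3, we treat a single ball. The argument uses a cyclic shift, as in Spitzer (1956), and two-point symmetrization, as in Baernstein and Taylor (1976).

**Lemma A.2.** Let $k\ge2$ and $D=100k^3$. For the uniform target on some ball in $\mathbb R^D$, let $P$ be the Metropolis step with $q=\mathrm N_D(0,4I_D/k)$. The ball can be chosen so that $P^{2k}$ has an atom with $r\ge c_0k^{-7}2^{2k-D}$, where $c_0>0$ is absolute.

*Proof.* Put $a=2\sqrt{kD}=D/(5k)$ and $R_\pm^2=D\pm a$. Let $B_\rho$ be the centered ball of radius $\rho$. Define $A_\rho=\{x:R_-\le|x|\le\rho\}$ and

$$g_\rho(x_0,x_k)=\int_{A_\rho^{k-1}}\prod_{j=1}^kq(x_j-x_{j-1})\,dx_1\cdots dx_{k-1}.$$

Write $\Gamma(\rho)$ for the common value of $g_\rho(x,-x)$ when $|x|=\rho$.

*Choice of radius.* With $x_k=-x_0$, the function $2^D\prod_jq(x_j-x_{j-1})$ is a probability density for $(x_0,\dots,x_{k-1})$. Under it $x_0$ is standard normal, because $q^{*k}=\mathrm N_D(0,4I_D)$. The density is invariant under

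$$(x_0,\dots,x_{k-1})\mapsto(x_1,\dots,x_{k-1},-x_0),$$

so every $x_j$ is standard normal.

By Chebyshev's inequality, all $k$ norms lie in $[R_-,R_+]$ with probability at least $1-2kD/a^2=1/2$. By the cyclic invariance, this happens with $|x_0|$ the largest with probability at least $1/(2k)$. In polar coordinates,

$$2^DD\int_{R_-}^{R_+}\Gamma(\rho)\,|B_\rho|\,\frac{d\rho}{\rho}\ge\frac1{2k}.$$

Since $\log(R_+/R_-)<1$, some $R\in[R_-,R_+]$ has

$$\Gamma(R)\,|B_R|\ge\frac{2^{-D}}{2kD}. \tag{A.2}$$

Let $\pi$ be uniform on $B_R$. The shell $S=\{x\in B_R:|x|\ge R-R/(kD)\}$ has $\pi(S)\ge1-e^{-1/k}\ge1/(2k)$.

*Reduction to antipodal points.* Let $\sigma$ be reflection in a hyperplane through the origin, and $H$ one of its closed half-spaces. Consider kernels $f$ that satisfy $f(\sigma x,\sigma y)=f(x,y)$ everywhere and $f(x,y)\ge f(x,\sigma y)$ for $x,y\in H$. The kernel $q(y-x)$ is one. The class is closed under composition over $A_R$, because

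$$(f_1f_2)(x,y)-(f_1f_2)(x,\sigma y)=\int_{H\cap A_R}\{f_1(x,z)-f_1(x,\sigma z)\}\{f_2(z,y)-f_2(z,\sigma y)\}\,dz.$$

So $g_R$ belongs to the class.

If $|x|=|y|=R$ and $y\ne-x$, take $H=\{z:\langle z,x+y\rangle\ge0\}$. Then $x,y\in H$ and $\sigma y=-x$, so $g_R(x,y)\ge\Gamma(R)$.

Now let $x\in S$, $\hat x=Rx/|x|$ and $z\in B_R$. Then

$$|z-x|^2-|z-\hat x|^2\le \frac{4R^2}{kD}\le\frac5k,$$

so $q(z-x)\ge e^{-5/8}q(z-\hat x)\ge q(z-\hat x)/2$. Applying this at both endpoints gives $g_R\ge\Gamma(R)/4$ on $S\times S$.

*Insertion of rejections.* For $x\in S\cup A_R$ we have $D-2a\le|x|^2\le R^2\le D+a$. With $Z\sim q$, the mean of $|x+Z|^2$ is $|x|^2+20a$, which exceeds $R^2$ by at least $17a\ge3D/k$. Its variance is

$$16|x|^2/k+32D/k^2\le36D/k.$$

By Chebyshev's inequality, the acceptance probability at $x$ is at most $4k/D\le1/(2k)$. Any $k$ rejections at such points therefore contribute a factor of at least $1/2$.

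Sum over the $\binom{2k}{k}$ positions of $k$ acceptances, and use (A.2). On $S\times S$ this gives

$$P^{2k}(x,dy)\ge\frac12\binom{2k}{k}g_R(x,y)\,dy\ge\binom{2k}{k}\frac{2^{-D}}{16kD}\,\pi(dy).$$

The rate of this atom is the last constant multiplied by $\pi(S)^2$. Since $\binom{2k}{k}\ge4^k/(2k)$, the lemma follows. ∎

### Proof of Theorem 3

For $k\ge2$, put $b=\lfloor(n-1)/(2k)\rfloor$ and $n'=n-2kb$, so that $1\le n'\le2k$. Suppose that $m'=m-100k^3b\ge1$.

Let $\pi$ be uniform on the product of $b$ balls from Lemma A.2 and an $m'$-dimensional cube. On the cube use the extremal step of Theorem 1, every power of which has an atom of rate $2^{-m'}$. Let $P$ update each ball with probability $2k/n$ and the cube with probability $n'/n$. This is a single Metropolis step whose increment law is a mixture.

Updates of different factors commute. We use the bounds $(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$ in the multinomial formula. They show that in $n$ steps each ball is chosen exactly $2k$ times with probability at least $(e\sqrt{2k})^{-b}(e\sqrt{n'})^{-1}$. Taking the product of the atoms on this event,

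$$r^*(m,n)\ge\frac{2^{\,n-n'-m}}{e\sqrt{n'}}\left(\frac{c_0k^{-7}}{e\sqrt{2k}}\right)^b. \tag{A.3}$$

For part a with $n\ge5$, take $k=\lfloor(n-1)/2\rfloor$. Then $b=1$, $n'\le2$ and $100k^3<13n^3\le m$, so (A.3) gives the result. For $n\le4$, use $r^*(m,n)\ge2^{-m}$.

For part b, fix $k$. Eventually $m'\ge1$, and (A.3) gives

$$\liminf\frac{m+\log_2r^*(m,n)}{n}\ge1-O\!\left(\frac{\log k}{k}\right).$$

Let $k\to\infty$. Theorem 1 supplies the matching upper bound. ∎

For Theorem 4 we first construct the middle phase.

**Lemma A.3.** For each integer $p\ge2$ there is a product $M$ of $O(\log p)$ Metropolis steps for the uniform target on $[0,1)$ such that

$$\int_0^1f\cdot Mg=\int_0^1f\int_0^1g$$

for all polynomials $f,g$ of degree at most $p$.

*Proof.* Let $E_J$ be the kernel that replaces $x$ by a uniform choice from $(x+\mathbb Z/J)\cap[0,1)$. Let $P$ be the Metropolis step with increment $Z/J$, where $Z$ is symmetric on $(-1,1)$.

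Write the input and output of $E_JPE_J$ as $(U+\xi)/J$ and $(V+\eta)/J$, with integers $U,V$ and $\xi,\eta\in[0,1)$. Then $V$ is uniform and independent of $(U,\xi,\eta)$. The transition from $\xi$ to $\eta$ does not depend on $U$, and is as follows.

- If $\xi+Z\in[0,1)$, then $\eta=\xi+Z$.
- Otherwise, $\eta=\xi+Z \bmod 1$ with probability $1-1/J$, and $\eta=\xi$ with probability $1/J$.

First take $Z$ uniform on the $4J-2$ nonzero multiples of $1/(2J)$ in $(-1,1)$. Each point of $\{\xi+\mathbb Z/(2J)\}\cap[0,1)$ other than $\xi$ is reached with probability

$$\frac{2-1/J}{4J-2}=\frac1{2J}.$$

Hence $E_JPE_J=E_{2J^2}$. Start from the identity $E_1$ and iterate $J\mapsto2J^2$. By induction, each $E_J$ in this sequence is a product of $\log_2J$ Metropolis steps. Fix the first such $J$ with $2J\ge(2p+2)^2$. Then $\log J=O(\log p)$. Put $\varepsilon=1/(2J)$.

We now choose a new law for $Z$ and set $M=E_JPE_J$. For uniform input, averaging over $U$ and $V$ turns $f$ and $g$ into polynomials $\varphi(\xi)$ and $\psi(\eta)$. These have degree at most $p$ and the same integrals as $f$ and $g$.

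Let $G(z)$ be $\mathbb E[\varphi(\xi)\psi(\eta)]$ when $Z=\pm z$ with equal probabilities. By the transition rule, $G$ is a sum of integrals of polynomials of total degree at most $2p$ in $(\xi,z)$, with limits affine in $z$. So $G$ is a polynomial of degree at most $2p+1$.

If $Z$ is uniform on $(-1,1)$, the rule makes $\eta$ an independent uniform variable with probability $1-\varepsilon$, and leaves $\eta=\xi$ otherwise. Thus

$$\int_0^1G=\varepsilon G(0)+(1-\varepsilon)\int\varphi\int\psi. \tag{A.4}$$

Let $L_j$ be the Legendre polynomials, and put

$$\chi(z)=\sum_{j=0}^{2p+1}(2j+1)L_j(1-2z).$$

Orthogonality gives $\int_0^1\chi=1$ and $\int_0^1\chi G=G(0)$. Since $|L_j|\le1$ on $[-1,1]$, we have $|\chi|\le(2p+2)^2\le1/\varepsilon$. Therefore $(1-\varepsilon\chi)/(1-\varepsilon)$ is a probability density on $(0,1)$. Give $|Z|$ this density. By (A.4), $\mathbb E[G(|Z|)]=\int\varphi\int\psi$. ∎

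### Proof of Theorem 4

Put $\tau=\lceil8\log m\rceil$ and $\ell=\tau^6$, with $m$ large enough that $\tau\le m$. Let $\kappa(z)\propto(1-z^2)^\ell$ be Landau's probability density on $[-1,1]$, which has variance $1/(2\ell+3)$. For $x\in[0,1)$, define

$$\alpha(x)=\int_0^1\kappa(y-x)\,dy.$$

This is a polynomial of degree at most $2\ell$. As $\kappa$ is symmetric and unimodal, $\alpha\ge1/2$. Also,

$$\int_0^1(1-\alpha)=\int|z|\,\kappa(z)\,dz\le\tau^{-3}. \tag{A.5}$$

*The first phase.* A *round* partitions the coordinates into $\lceil m/\tau\rceil$ groups of size at most $\tau$. It makes one Metropolis step for each group, proposing independent increments from $\kappa$ in the coordinates of that group. Let $W$ consist of $\tau$ rounds, which take at most $2m$ steps in all.

For the moment, form the partitions from independent uniform permutations, and start from $\pi$. Call a state *good* if $\sum_j\{1-\alpha(x_j)\}\le m/(2\tau)$. By stationarity, (A.5) and Markov's inequality, all rounds start from good states except with probability at most $2/\tau$.

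Two given coordinates share a group with probability at most $\tau/m$. From a good state, the group containing coordinate $i$ therefore accepts with probability at least

$$\frac12\Big[1-\frac\tau m\sum_j\{1-\alpha(x_j)\}\Big]\ge\frac14.$$

Let $\mathcal A$ be the event that every coordinate takes part in an accepted move. Then

$$\Pr[\mathcal A]\ge1-2/\tau-m(3/4)^\tau=1-O(1/\log m). \tag{A.6}$$

By averaging, some deterministic sequence of partitions satisfies (A.6). Fix one, and put $\zeta(x)=\Pr[\mathcal A\mid X_0=x]$.

*Polynomial structure.* On $\mathcal A$, the kernel $W(x,\cdot)$ has a density $w(x,\cdot)$ that is a polynomial of degree at most $p=2\ell\tau$ in each variable.

To see this, let $Q$ be the kernel $\kappa(y-x)\,dy$ on $[0,1)$, and fix a pattern of acceptances and rejections in $\mathcal A$. An acceptance applies $Q$ to each coordinate of its group. A rejection multiplies the current measure by $1-\prod\alpha(x_j)$, with the product taken over its group.

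Expanding these differences gives a signed sum of tensor products. In each term, each coordinate undergoes at most $\tau$ operations, at least one of which is $Q$. The last $Q$ produces a polynomial density of degree at most $2\ell$. Each later multiplication by $\alpha$ adds at most $2\ell$ to the degree. This proves the claim.

*The atom.* Let $W^*$ consist of the steps of $W$ in reverse order. (Following a kernel by its reversal is a familiar route to a minorization; see Aldous and Diaconis 1987.) The accepted and rejected parts of each step are symmetric with respect to Lebesgue measure. So, on the event that every coordinate moves, $W^*$ has density $w(y,y')$ from $y'$ to $y$.

Take $M$ from Lemma A.3, apply it to each coordinate in turn, and set $P=WM^{\otimes m}W^*$. The length of $P$ is at most $4m+O(m\log p)=O(m\log\log m)$.

By expansion in monomials, the identity of Lemma A.3 holds for $M^{\otimes m}$ and polynomials of degree at most $p$ in each variable. Therefore

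$$P(x,dy)\ge\left\{\iint w(x,x')\,M^{\otimes m}(x',dy')\,w(y,y')\,dx'\right\}dy=\zeta(x)\,\zeta(y)\,dy.$$

After normalization this is an atom of rate $(\int\zeta)^2$, which is $1-O(1/\log m)$ by (A.6). ∎
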